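\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PS}{\mathcal{P}(S)}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}

\title{The ODE Method for Arbitrary Compact-Valued Exogenous Noise, at Almost All Step-Size Exponents and Almost All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study stochastic approximations whose driving noise takes values in a compact space and does not depend on the choice of step size, but is otherwise arbitrary. It need not be Markov, stationary or ergodic, and its time averages need not converge. Such noise can switch between several averaged vector fields, so it is usually analyzed with a differential inclusion. We show that switching can matter at only a few step sizes. Suppose that the update map is Lipschitz with a scaling limit, and that each averaged (`frozen') ODE passes the Borkar--Meyn test on its own. For step sizes $n^{-\alpha}$, the probabilities that the iterates tend to infinity, \emph{summed over all} $\alpha\in(1/2,1]$, are then bounded by a constant determined by the frozen ODEs and the update map. For $\alpha$ outside a set of Hausdorff dimension zero, the iterates are bounded and approach the recurrent sets of the frozen ODEs along a set of times of logarithmic density one. A single randomized, very slow, Robbins--Monro sequence gives almost sure boundedness for all these problems. Examples show that the exceptional exponents, the exceptional times and the randomization are all needed. We apply the theory to $TD(0)$ under time-varying policies and to supervised learning with momentum.
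\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning and online forecasting algorithms are usually stochastic approximations (SAs) of the form
\begin{equation}\label{eq:sa}
x_{n+1}=x_n+a(n)\left[h(x_n,y_n)+M_{n+1}\right],\qquad n\ge1.
\end{equation}
If the noise $\{y_n\}$ is ergodic with stationary law $\mu$, one studies (\ref{eq:sa}) through the ODE $\dot x=\int h(x,y)\,\mu(dy)$. The test of Borkar and Meyn \cite{BM} deduces boundedness of the iterates from the stability of this ODE at infinity. The test has been extended to Markov noise under a drift condition by Borkar et al.\ \cite{BCDKM}, and under a law of large numbers by Liu, Chen and Zhang \cite{LCZ}. Stationary non-ergodic noise can be treated one ergodic component at a time, see Borkar \cite{B26}. In each case, a sample path has a single mean field.

This is no longer so for a controlled or non-stationary process, where $\mu$ may keep changing within a set $\D$. Borkar \cite{B06} therefore replaces the ODE by a differential inclusion (DI). Ramaswamy and Bhatnagar \cite{RB}, whose paper is our starting point, prove stability without ergodicity by assuming that a DI at infinity is stable. The price is high. Stability of a DI is stability under arbitrary switching, which can fail when every individual ODE is stable. The limit sets of a DI can also contain points that are equilibria for no $\mu$. The usual way to avoid the DI is to assume that the environment varies slowly \cite{Solo,CDH}. The survey \cite{CM} notes the absence of a general Lyapunov theory for rapidly varying Markov noise.

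\textit{We show that the individual ODEs suffice at most step sizes, with no ergodicity and no slow variation.} Our standing hypotheses are that the noise space is compact, that $h$ is Lipschitz with a scaling limit, that $M$ is asymptotically negligible (martingale noise is), and that the Borkar--Meyn test holds for each fixed $\mu\in\D$. When $\D$ is the set of all probability measures, every noise sequence is allowed. The results are as follows.
\begin{enumerate}
\item Run (\ref{eq:sa}) on one noise path with any number of step-size exponents, or of dyadic multiples of one step-size sequence. On average over time, at most $C$ of the runs are outside a fixed ball, where $C$ depends only on $h$ and $\D$ (Theorem~\ref{thm:stab}). Products of matrices obey a finite-horizon version (Corollary~\ref{cor:lin}).
\item One randomized non-increasing step-size sequence, drawn independently of the noise, gives $\sup_n\|x_n\|<\infty$ a.s.\ (Theorem~\ref{thm:rand}). This is the conclusion of the stability theorem of \cite{RB}, without its DI hypothesis. The sequence is too slow for practical use.
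\item Let the noise be independent of the choice of $\alpha$. For $a(n)=n^{-\alpha}$ with $\alpha$ outside a set of Hausdorff dimension zero, the iterates approach the recurrent set of the ODE given by the recent empirical law of the noise. They do so along times of logarithmic density one (Theorem~\ref{thm:conv}).
\item The exceptions are real. Any prescribed deterministic step-size sequence can fail, the exceptional exponents can form a residual set, and the iterates can be unbounded for all $\alpha\in(1/2,1)$ at once (Theorem~\ref{thm:sharp}).
\end{enumerate}

The mechanism is that switching affects a run only if the noise fluctuates on the time scale $1/a(n)$ of that run. Fluctuations on different scales draw on one bounded budget of variance. That a bounded sequence looks stationary on most scales is known in online prediction, from the work of Drucker \cite{Dr}, Feige, Koren and Tennenholtz \cite{FKT}, and Qiao and Valiant \cite{QV}. The dyadic estimate in the proof of Theorem~\ref{thm:rand} is their argument. To our knowledge the principle has not been used for the stability of SAs. Our tools are a version of it for general step sizes (Lemma~\ref{lem:energy}) and a pathwise inequality that charges all large excursions to the budget (Lemma~\ref{lem:charge}). Instability at intermediate switching rates was exhibited by Lawley, Mattingly and Reed \cite{LMR}, and for momentum methods by Banman et al.\ \cite{Ban}. Under our hypotheses, any one signal can cause it on only boundedly many scales.

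Our results do not contain those of \cite{BCDKM,LCZ}, which allow non-compact noise spaces, and our constants are not explicit. Transition kernels that depend on the iterates are covered under a mixing condition, in Section~\ref{sec:dep}.

\subsection{Notations \& Definitions}
\noindent\textit{\textbf{[Measures]}} $S$ is a compact metric space and $\PS$ is its set of probability measures. Fix a dense sequence $\{f_i\}_{i\ge1}$ in the unit ball of $C(S)$. For signed measures put $\langle\nu,\nu'\rangle:=\sum_i2^{-i}\nu(f_i)\nu'(f_i)$ and $|\nu|:=\langle\nu,\nu\rangle^{1/2}$. On $\PS$ this norm is at most $1$ and metrizes weak convergence. We write $\|\nu\|_{TV}$ for the total variation norm, and $h(x,\nu):=\int h(x,y)\,\nu(dy)$.

\noindent\textit{\textbf{[Step sizes and windows]}} A sequence $a=\{a(n)\}_{n\ge1}$ in $(0,1]$ has the clock $t(n):=\sum_{i<n}a(i)$. It is a \textit{step-size sequence} if $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. A \textit{window} is an interval of indices $[n,n')$, and its length is $t(n')-t(n)$. The \textit{$T$-window} at $n$ is the shortest window $[n,n')$ of length at least $T$. Its length is less than $T+1$. A property holds on \textit{late} windows if it holds on all those starting after some, possibly path dependent, index.

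\noindent\textit{\textbf{[Local law and defect]}} Given $\{y_n\}\subset S$, let $\mu^a_1:=\delta_{y_1}$ and
\[
\mu^a_{n+1}:=\mu^a_n+a(n)(\delta_{y_n}-\mu^a_n),\qquad \Delta^a_n:=|\mu^a_n-\mu^{a/2}_n|^2 .
\]
The \textit{local law} $\mu^a_n$ is a weighted empirical law of the recent samples. The \textit{defect} $\Delta^a_n$ measures how much it changes when the memory is doubled.

\noindent\textit{\textbf{[Averages]}} For weights $w(n)>0$, put $W_N:=\sum_{n\le N}w(n)$ and $\Av_N[g_n]:=W_N^{-1}\sum_{n\le N}w(n)g_n$. The \textit{logarithmic density} of a set $J$ of indices is $\lim_N\Av_N[\one\{n\in J\}]$ for $w(n)=1/n$.

\noindent\textit{\textbf{[Ladder]}} Step-size sequences $a_1,\dots,a_m$ form a \textit{ladder with weight} $w$ if $W_N\to\infty$, each $w/a_i$ is non-increasing, and each ratio $a_{i+1}(n)/a_i(n)$ has a limit in $[0,1/2]$. There are two basic examples. The first is $a_i(n)=n^{-\alpha_i}$ with $1/2<\alpha_1<\dots<\alpha_m\le1$ and $w(n)=1/n$. The second is $a_i=2^{-i}a$ with $w=a$, for any step-size sequence $a$.

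\section{Assumptions}\label{sec:ass}
The iterates of (\ref{eq:sa}) lie in $\R^d$, and $y_n\in S$. Throughout, $s_n:=1+\|x_n\|$.

\textbf{(A1)} $h$ is continuous, $\|h(0,y)\|\le L$, and $\|h(x,y)-h(x',y)\|\le L\|x-x'\|$. As $c\to\infty$, $h(cx,y)/c\to h_\infty(x,y)$ uniformly on compact subsets of $\R^d\times S$.

\textbf{(A2)} Let $\hat M_{n+1}:=M_{n+1}/s_n$. Almost surely, for every $T$, with maxima taken over windows $[n,k)$ of length at most $T$,
\[
\lim_{n\to\infty}\max_k\Big\|\sum_{i=n}^{k-1}a(i)\hat M_{i+1}\Big\|=0,\qquad
\limsup_{n\to\infty}\max_k\sum_{i=n}^{k-1}a(i)\|\hat M_{i+1}\|<\infty .
\]

\textbf{(A3)} $d(\mu^a_n,\D)\to0$ a.s., where $\D\subseteq\PS$ is a fixed non-empty closed set.

\textbf{(F)} For each $\mu\in\D$, the origin is globally asymptotically stable for $\dot x=h_\infty(x,\mu)$.

\medskip
A \textit{run} is a process that satisfies (\ref{eq:sa}), (A2) and (A3) for some step-size sequence. Assumption (A2) is of Kushner--Clark type \cite{KY}. It holds for martingale differences with $\E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|x_n\|^2)$. Indeed, the martingale series $\sum a(n)\hat M_{n+1}$ and $\sum a(n)(\|\hat M_{n+1}\|-\E[\|\hat M_{n+1}\|\mid\mathcal F_n])$ then converge a.s. Assumption (A3) is vacuous for $\D=\PS$. For a controlled Markov process it holds with the ergodic occupation measures as $\D$, see Lemma~\ref{lem:occ}.

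Assumption (F) is the Borkar--Meyn test, applied to one $\mu$ at a time. For affine $h$ it says that each averaged matrix is Hurwitz. Under (A1) it follows from condition (S2) of \cite{RB}, by homogeneity, because the solutions of these ODEs solve the DI there. We call $\dot x=h(x,\mu)$ the \textit{frozen ODE} of $\mu$, and denote its flow by $\Phi^\mu_t$.

\begin{observation}\label{obs}
Under (A1), $h_\infty$ is continuous, and it is $L$-Lipschitz and positively homogeneous in $x$. For each $\epsilon>0$ there is $K_\epsilon$ such that, for all $x$, $y$ and signed measures $\nu$,
\begin{align}
\|h(x,y)-h_\infty(x,y)\|&\le\epsilon\|x\|+K_\epsilon,\label{eq:o1}\\
\|h(x,\nu)\|&\le(1+\|x\|)\left(\epsilon\|\nu\|_{TV}+K_\epsilon|\nu|\right).\label{eq:o2}
\end{align}
\end{observation}
Here (\ref{eq:o1}) is uniform convergence on the unit sphere. It shows that for large $x$ the function $h(x,\cdot)/(1+\|x\|)$ is uniformly close to the compact family $\{h_\infty(v,\cdot):\|v\|\le1\}$. Hence these functions, over all $x$, form a totally bounded subset of $C(S;\R^d)$. Choosing a finite $\epsilon$-net whose coordinates are linear combinations of the $f_i$ gives (\ref{eq:o2}).

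Call a window $[n,n')$ \textit{$\eta$-regular for $\mu$} if, for $n\le k\le n'$,
\begin{gather}
\max_{n\le i<n'}a(i)\le\eta,\qquad\Big\|\sum_{i=n}^{k-1}a(i)M_{i+1}\Big\|\le\eta s_n,\label{eq:r1}\\
\Big|\sum_{i=n}^{k-1}a(i)(\delta_{y_i}-\mu)\Big|\le\eta.\label{eq:r2}
\end{gather}
The next two lemmas adapt the estimates of \cite{BM} to a single window.

\begin{lemma}\label{lem:avg}
Assume (A1), and consider windows $[n,n')$ of length at most $T$.
\begin{enumerate}
\item[(a)] In any run, almost surely, (\ref{eq:r1}) holds on late windows for each $\eta>0$.
\item[(b)] If (\ref{eq:r1}) holds with $\eta\le1$, then $s_k\le2e^{LT}s_n$ for $n\le k\le n'$.
\item[(c)] For each $\epsilon>0$ there is $\eta=\eta(h,T,\epsilon)>0$ such that, if the window is $\eta$-regular for $\mu\in\PS$, then $\|x_k-\Phi^\mu_{t(k)-t(n)}(x_n)\|\le\epsilon s_n$ for $n\le k\le n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
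(a) We have $|s_{i+1}-s_i|\le a(i)(L+\|\hat M_{i+1}\|)s_i$. By the second part of (A2), the maximum and the total variation of $s_i/s_n$ over late windows are bounded. Now sum $\sum s_i\,a(i)\hat M_{i+1}$ by parts and use the first part of (A2).

(b) Apply the discrete Gronwall inequality to $s_k\le2s_n+L\sum_{i=n}^{k-1}a(i)s_i$.

(c) Let $\bar x_i:=\Phi^\mu_{t(i)-t(n)}(x_n)$. The implied constants below depend only on $L$ and $T$. The ODE solution has norm and speed $O(s_n)$. Thus, with sums over $n\le i<k$,
\[
x_k-\bar x_k=\sum a(i)[h(x_i,y_i)-h(\bar x_i,y_i)]+\sum a(i)h(\bar x_i,\delta_{y_i}-\mu)+O(\eta s_n).
\]
Let $\eta\le\tau\le1$. Split the second sum into $O(1/\tau)$ windows of length at most $2\tau$, and on each replace $\bar x_i$ by its first value. The total error is $O(\tau s_n)$. Each piece now has the form $h(\bar x,\nu)$ with $|\nu|\le2\eta$, and the norms $\|\nu\|_{TV}$ add up to at most $2T$. By (\ref{eq:o2}), the second sum is $O(s_n)(\tau+K_\tau\eta/\tau)$. Apply Gronwall's inequality, and choose first $\tau$ and then $\eta$ small.
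\end{proof}

\begin{lemma}\label{lem:contr}
Assume (A1) and (F). There are $T_0\ge1$, $R_0\ge1$ and $\eta_0\in(0,1]$ such that every $T_0$-window $[n,n')$ that is $\eta_0$-regular for some $\mu\in\D$ satisfies
\begin{equation}\label{eq:contr}
s_{n'}\le\max\{s_n/2,\ R_0\}.
\end{equation}
Further, $\Phi^\mu_t(x)$ is bounded uniformly over $t\ge0$, $\mu\in\D$ and bounded sets of $x$, and the equilibria of the frozen ODEs with $\mu\in\D$ form a bounded set.
\end{lemma}
\begin{proof}
The flow $\Psi^\mu_t(x)$ of $h_\infty(\cdot,\mu)$ is continuous in $(t,x,\mu)$ and positively homogeneous in $x$. By (F), for each $\mu\in\D$ there is $T_\mu>0$ with $\|\Psi^\mu_{T_\mu}(x)\|\le\|x\|/4$ for all $x$. Then $\|\Psi^\nu_{T_\mu}(x)\|\le\|x\|/2$ for $\nu$ near $\mu$, so the flows decay exponentially, uniformly on this neighborhood. As $\D$ is compact, there is $T_0\ge1$ with $\|\Psi^\mu_t(x)\|\le\|x\|/16$ for all $t\ge T_0$ and $\mu\in\D$. By (\ref{eq:o1}) and Gronwall's inequality, there is $R_0\ge1$ such that
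\[
1+\|\Phi^\mu_t(x)\|\le\tfrac18(1+\|x\|)+\tfrac12R_0,\qquad t\in[T_0,T_0+1],\ \mu\in\D .
\]
This gives the last two assertions. Lemma~\ref{lem:avg}(c), with $T=T_0+1$ and $\epsilon=1/8$, gives $s_{n'}\le s_n/4+R_0/2$, and (\ref{eq:contr}) follows.
\end{proof}

From now on $T_0$, $R_0$ and $\eta_0$ are fixed, and $G:=2e^{L(T_0+1)}$.

\section{Stability analysis}\label{sec:stab}
In the classical theory, (\ref{eq:r2}) comes from ergodicity. Here it comes from smallness of the defect.

\begin{lemma}\label{lem:quiet}
Given $T\ge1$ and $\eta\in(0,1]$, there is $\sigma=\sigma(T,\eta)\in(0,\eta]$ with the following property. Suppose that on a $T$-window $[n,n')$ all steps are at most $\sigma$, that $d(\mu^a_n,\D)\le\sigma$, and that
\begin{equation}\label{eq:quiet}
\sum_{i=n}^{n'-1}a(i)\Delta^a_i\le\sigma .
\end{equation}
Then some $\mu\in\D$ satisfies (\ref{eq:r2}) and $|\mu^a_k-\mu|\le\eta$ for $n\le k\le n'$.
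\end{lemma}
\begin{proof}
Put $\lambda:=\eta/((T+2)(T+6))$, $\sigma:=\lambda^3/50$ and $u_i:=\mu^a_i-\mu^{a/2}_i$. Note that $|u_{i+1}-u_i|\le3a(i)$. Suppose that $|u_j|>\lambda$ for some $j\in[n,n']$. Then $|u_i|\ge\lambda/2$ whenever $|t(i)-t(j)|\le\lambda/6$. The steps $a(i)$ at such indices $i\in[n,n')$ add up to at least $\lambda/6-\sigma\ge\lambda/12$. So the sum in (\ref{eq:quiet}) is at least $\lambda^3/48$, a contradiction. Hence $|u_j|\le\lambda$ on $[n,n']$.

The definitions give the identity
\[
\mu^a_{i+1}-\mu^a_i=a(i)u_i+2(u_{i+1}-u_i).
\]
Summing it, $|\mu^a_k-\mu^a_n|\le(T+5)\lambda$. Let $\mu$ be a point of $\D$ nearest to $\mu^a_n$. Then $|\mu^a_k-\mu|\le(T+6)\lambda$, and
\[
\sum_{i=n}^{k-1}a(i)(\delta_{y_i}-\mu)=\mu^a_k-\mu^a_n+\sum_{i=n}^{k-1}a(i)(\mu^a_i-\mu)
\]
has norm at most $(T+2)(T+6)\lambda=\eta$.
\end{proof}

Windows satisfying (\ref{eq:quiet}) are called \textit{quiet}. We next show that the defect cannot be large at many step sizes. Summation by parts shows that, if $w/a$ is non-increasing and $V_n\ge0$,
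\begin{equation}\label{eq:abel}
\Av_N\left[\frac{V_n-V_{n+1}}{a(n)}\right]\le\frac{w(1)V_1}{a(1)W_N}.
\end{equation}
Let $Q^a_N:=\Av_N[|\mu^a_n|^2]$, which lies in $[0,1]$.

\begin{lemma}\label{lem:energy}
Let $a,b$ be sequences in $(0,1]$ with $w/a$ and $w/b$ non-increasing, and let $r\in[0,1]$. For every sequence $\{y_n\}$ and every $N$,
\[
\left|\Av_N\big[|\mu^a_n-\mu^b_n|^2\big]-\frac{1-r}{1+r}\,(Q^a_N-Q^b_N)\right|\le12\,e_N,
\]
where
\[
e_N:=\frac{w(1)}{W_N}\Big(\frac1{a(1)}+\frac1{b(1)}\Big)+\Av_N\Big[a(n)+b(n)+\Big|\frac{b(n)}{a(n)}-r\Big|\Big].
\]
\end{lemma}
\begin{proof}
Write $\delta,\mu,\nu$ for $\delta_{y_n},\mu^a_n,\mu^b_n$, and let $X_n:=\langle\mu^a_n,\mu^b_n\rangle$. Then
\begin{equation}\label{eq:cross}
\frac{X_{n+1}-X_n}{a(n)}=\langle\delta-\mu,\nu\rangle+\frac{b(n)}{a(n)}\langle\mu,\delta-\nu\rangle+b(n)\langle\delta-\mu,\delta-\nu\rangle .
\end{equation}
By (\ref{eq:abel}) with $V_n=1\pm X_n$, the average of the left side is at most $2w(1)/(a(1)W_N)$ in absolute value. Applying this to the pair $(a,a)$ gives
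\[
\big|\Av_N[\langle\delta,\mu\rangle]-Q^a_N\big|\le\frac{w(1)}{a(1)W_N}+2\Av_N[a(n)],
\]
and the pair $(b,b)$ gives the same bound for $\nu$ and $b$. Substituting both in the average of (\ref{eq:cross}),
\[
\big|Q^b_N+rQ^a_N-(1+r)\Av_N[X_n]\big|\le6e_N .
\]
The claim follows from $\Av_N[|\mu-\nu|^2]=Q^a_N+Q^b_N-2\Av_N[X_n]$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every sequence $\{y_n\}$ and every ladder $a_1,\dots,a_m$ with weight $w$,
\[
\limsup_{N\to\infty}\ \sum_{i=1}^m\Av_N[\Delta^{a_i}_n]\le\frac13 .
\]
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:energy} with $r=\lim b(n)/a(n)$, so that $e_N\to0$. The pair $(a_i,a_i/2)$ gives
\[
\Av_N[\Delta^{a_i}_n]=\tfrac13\big(Q^{a_i}_N-Q^{a_i/2}_N\big)+o(1).
\]
The pair $(a_i/2,a_{i+1})$ has $r\le1$, and it gives $Q^{a_{i+1}}_N\le Q^{a_i/2}_N+o(1)$. For $r<1$ this holds because squared distances are non-negative. For $r=1$ it holds because their average tends to zero. The sum over $i$ now telescopes.
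\end{proof}

The following lemma charges all the time spent far from the origin to the defect. This includes the time needed to return from an arbitrarily long excursion.

\begin{lemma}\label{lem:charge}
Assume (A1) and (F). There are $R$ and $C_0$, depending only on $h$ and $\D$, such that every run satisfies
\[
\sup_N\ \sum_{n\le N}a(n)\big(\one\{\|x_n\|>R\}-C_0\Delta^a_n\big)<\infty\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Partition the indices into consecutive $T_0$-windows $[n_j,n_{j+1})$. Take $\sigma=\sigma(T_0,\eta_0)$ in (\ref{eq:quiet}), and put
\[
V_j:=\log_2\max\{s_{n_j}/R_0,\,1\},\qquad R:=2GR_0 .
\]
Consider late windows. By Lemma~\ref{lem:avg}(a) and (b), $V_{j+1}\le V_j+\log_2G$, and $V_j<1$ implies that $\|x_n\|\le R$ throughout the window. If the window is quiet, then (A3) and Lemmas~\ref{lem:quiet} and~\ref{lem:contr} give $V_{j+1}\le\max\{V_j-1,0\}$. In both cases,
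\[
\one\{V_j\ge1\}\le V_j-V_{j+1}+\frac{1+\log_2G}{\sigma}\sum_{n=n_j}^{n_{j+1}-1}a(n)\Delta^a_n .
\]
The window contributes at most $(T_0+1)\one\{V_j\ge1\}$ to $\sum a(n)\one\{\|x_n\|>R\}$. Sum over $j$ and use $V_j\ge0$. The early windows and a last incomplete window contribute a bounded amount. This proves the lemma with $C_0:=(T_0+1)(1+\log_2G)/\sigma$.
\end{proof}

Bounds of this form pass to slower weights. If $w/a$ is non-increasing and $W_N\to\infty$, then
\begin{equation}\label{eq:transfer}
\sup_N\sum_{n\le N}a(n)g_n<\infty\quad\Longrightarrow\quad\limsup_{N\to\infty}\Av_N[g_n]\le0 .
\end{equation}
To see this, use (\ref{eq:abel}) with $V_n=B-\sum_{i<n}a(i)g_i$ and $B$ large.

\begin{theorem}[Stability at most step sizes]\label{thm:stab}
Assume (A1) and (F). There are $R$ and $C$, depending only on $h$ and $\D$, with the following property. Let $x^1,\dots,x^m$ be runs driven by the same process $\{y_n\}$, whose step sizes form a ladder with weight $w$. Then
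\[
\limsup_{N\to\infty}\ \Av_N\big[\#\{i:\|x^i_n\|>R\}\big]\le C\quad\text{a.s.}
\]
In particular, at most $C$ of the runs tend to infinity. If $x^\alpha$ are runs with $a(n)=n^{-\alpha}$, all driven by the same process, then
\[
\sum_{\alpha\in(1/2,1]}P\big(\|x^\alpha_n\|\to\infty\big)\le C .
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:charge}, (\ref{eq:transfer}) and Lemma~\ref{lem:sum}, and take $C=C_0/3$. For the last assertion, take the expected number of divergent runs among an arbitrary finite set of exponents.
\end{proof}

The proof is pathwise. So the bound holds even when $y_n$ is chosen by a controller who observes all $m$ runs. For linear recursions the same argument needs no limit.

\begin{corollary}\label{cor:lin}
Let $\mathcal K$ be a compact convex set of Hurwitz matrices. There are $C',\kappa>0$ such that, for every $N$ and all $B_1,\dots,B_N\in\mathcal K$,
\[
\|(I+aB_N)\cdots(I+aB_1)\|\le C'e^{-\kappa aN}
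\]
holds for all but at most $C'$ of the step sizes $a\in\{1,\frac12,\frac14,\dots\}$.
\end{corollary}
\begin{proof}
Take $S=\mathcal K$, $h(x,B)=Bx$, $M\equiv0$, $\D=\PS$ and $w\equiv1$. Lemmas~\ref{lem:contr}--\ref{lem:energy} do not use square summability. Let $a\le\sigma=\sigma(T_0,\eta_0)$. The product over a quiet $T_0$-window has norm at most $1/2$, as we see by letting $\|x_n\|\to\infty$ in (\ref{eq:contr}). The product over any window of length at most $T_0+1$ has norm at most $G$. There are at least $aN/(T_0+1)-1$ complete windows, and at most $aN\Av_N[\Delta^a_n]/\sigma$ of them are not quiet. So the full product has norm at most $2G\cdot2^{-aN/(2T_0+2)}$ whenever $\Av_N[\Delta^a_n]\le1/(2C_0)$.

By Lemma~\ref{lem:energy}, $\Av_N[\Delta^a_n]\le\frac13(Q^a_N-Q^{a/2}_N)+36/(aN)+18a$. The sum of these bounds over dyadic $a\in[1/N,1]$ is at most $109$. Hence $\Av_N[\Delta^a_n]>1/(2C_0)$ for at most $218C_0$ such $a$. Only $1+\log_2(1/\sigma)$ dyadic values can exceed $\sigma$. For $a<1/N$ the product has norm at most $e^L$, which is enough.
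\end{proof}

Randomizing the step sizes gives boundedness at all times.

\begin{theorem}[Almost sure boundedness]\label{thm:rand}
There is a random non-increasing step-size sequence $a$, whose law does not depend on $S$, $h$ or $\D$, with the following property. If (A1) and (F) hold and $\{y_n\}$ is independent of $a$, then every run with step sizes $a$ satisfies $\limsup_n\|x_n\|\le G^2R_0$ a.s.
\end{theorem}
\begin{proof}
\textit{The sequence.} Partition the indices into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$, where $\mathcal B_\ell$ has $2^{\ell^2}$ elements. For $i\ge1$ let $k_i:=2^i+i$ and $I_i:=[2^{k_i},2^{k_i+1})\cap\mathbb N$. Choose $j_i$ uniformly from $\{i+1,\dots,k_i\}$. Then choose $J_i$ uniformly among the dyadic subintervals of $I_i$ with $2^{j_i}$ elements. Put $\vartheta_\ell:=i2^{-j_i}$ if $\ell\in J_i$ for some $i$, and $\vartheta_\ell:=2^{-\ell}$ otherwise. Define
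\[
a(n):=\vartheta_\ell\,2^{-\ell^2},\qquad n\in\mathcal B_\ell .
\]
Since $2^{-\ell}\le\vartheta_\ell\le1$, this sequence is non-increasing and square summable. Call $\bigcup_{\ell\in J_i}\mathcal B_\ell$ \textit{stage $i$}. It is a window of length $i$, so $\sum a(n)=\infty$. The gap between two consecutive stages has length at most $1$.

\textit{The noise within a stage.} Condition on $\{y_n\}$. For an interval $J$, let $\nu_J$ be the average over $\ell\in J$ of the empirical laws of $\{y_n:n\in\mathcal B_\ell\}$. Let $q_j\in[0,1]$ be the mean of $|\nu_J|^2$ over the dyadic $J\subseteq I_i$ of size $2^j$. Split $J_i$ into $2^i$ equal intervals $J'$, and let $\epsilon_i$ be the mean of $|\nu_{J'}-\nu_{J_i}|$ over them. By Jensen's inequality and the variance decomposition,
\[
\E\,\epsilon_i^2\le2^{-i}\sum_{j=i+1}^{k_i}(q_{j-i}-q_j)\le i2^{-i}.
\]
Hence $i\epsilon_i\to0$ a.s. Each $J'$ corresponds to a window of length $i2^{-i}$. So every window $[n,k)$ inside stage $i$ satisfies
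\begin{equation}\label{eq:stage}
\Big|\sum_{l=n}^{k-1}a(l)(\delta_{y_l}-\nu_{J_i})\Big|\le\chi_i:=i\epsilon_i+4i2^{-i}\to0 .
\end{equation}
Let $\Sigma_k$ be this sum when $n$ is the start of the stage. Then $v_k:=\mu^a_k-\nu_{J_i}-\Sigma_k$ obeys $v_{k+1}=(1-a(k))v_k-a(k)\Sigma_k$. At the end of the stage, the local law is therefore within $2e^{-i}+2\chi_i$ of $\nu_{J_i}$. By (A3), $d(\nu_{J_i},\D)\to0$. With (\ref{eq:stage}) and Lemma~\ref{lem:avg}(a), this shows that every late $T_0$-window inside a stage is $\eta_0$-regular for a point of $\D$.

\textit{Boundedness.} Cut stage $i$ into consecutive $T_0$-windows and a remainder. The number of these windows tends to infinity with $i$, and for large $i$ they all satisfy (\ref{eq:contr}). The remainder and the following gap have total length at most $T_0+1$, so they multiply $s_n$ by at most $G$. The values $s^{(i)}$ of $s_n$ at the starts of the stages thus satisfy $s^{(i+1)}\le\max\{s^{(i)}/2,GR_0\}$ for large $i$. Between these starts, $s_n\le G\max\{s^{(i)},R_0\}$. The theorem follows.
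\end{proof}

\section{Convergence analysis}\label{sec:conv}
Let $\mathcal R$ be the closure of the set of pairs $(x,\mu)\in\R^d\times\D$ such that $x$ belongs to its own $\omega$-limit set under $\Phi^\mu$. No switching enters this definition. Using the sum of the two metrics, put
\[
\psi(x,\mu):=\min\{1,\ d((x,\mu),\mathcal R)\},\qquad\psi_n:=\psi(x_n,\mu^a_n).
\]
The use of Poincar\'e recurrence in the next proof follows Bena\"im and Schreiber \cite{BS}.

\begin{lemma}\label{lem:rec}
Assume (A1) and (F). For each $\epsilon>0$ there is $C_\epsilon$, depending only on $h$, $\D$ and $\epsilon$, such that every run satisfies
\[
\sup_N\ \sum_{n\le N}a(n)\big(\psi_n-\epsilon-C_\epsilon\Delta^a_n\big)<\infty\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
There is $T\ge1$ such that
\begin{equation}\label{eq:birk}
\int_0^t\psi(\Phi^\mu_\tau(x),\mu)\,d\tau\le\frac{\epsilon t}2\qquad\text{for }t\ge T,\ \|x\|\le R,\ \mu\in\D .
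\end{equation}
Otherwise, take violating orbit segments whose durations tend to infinity. By Lemma~\ref{lem:contr} they lie in one compact set. A limit of their normalized occupation measures is invariant for the flow $(x,\mu)\mapsto(\Phi^\mu_t(x),\mu)$, and it gives $\psi$ an integral of at least $\epsilon/2$. By the Poincar\'e recurrence theorem this limit is carried by $\mathcal R$, a contradiction.

Construct disjoint $T$-windows successively. Each one starts at the first index $n$, after the previous window, at which $\|x_n\|\le R$. By Lemma~\ref{lem:avg}(c) and the Lipschitz continuity of $\psi$, we can fix $\eta\in(0,1]$ with the following property. If such a window is $\eta$-regular for $\mu\in\D$ and $|\mu^a_k-\mu|\le\eta$ on it, then
\[
\psi_k\le\psi(\Phi^\mu_{\tau-t(n)}(x_n),\mu)+\epsilon/2\qquad\text{for }n\le k<n',\ \tau\in[t(k),t(k+1)].
\]
Take $\sigma=\sigma(T,\eta)$. By Lemmas~\ref{lem:avg}(a) and~\ref{lem:quiet}, this applies to late quiet windows, and (\ref{eq:birk}) gives $\sum a(k)\psi_k\le\epsilon\sum a(k)$ on each of them. On a window that is not quiet, $\sum a(k)\psi_k\le(T+1)\sigma^{-1}\sum a(k)\Delta^a_k$. Indices outside all the windows have $\|x_k\|>R$ and are covered by Lemma~\ref{lem:charge}. So we may take $C_\epsilon=C_0+(T+1)/\sigma$.
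\end{proof}

Write $\Delta^\alpha_n$ for the defect of the sequence $a(n)=n^{-\alpha}$.

\begin{lemma}\label{lem:dim}
Let $\{y_n\}$ be any $S$-valued process, and let $w(n)=1/n$. Let $\mathcal E$ be the set of $\alpha\in(1/2,1]$ for which $P(\Av_N[\Delta^\alpha_n]\to0)<1$. Then $\mathcal E$ has Hausdorff dimension zero.
\end{lemma}
\begin{proof}
First fix a sample path. Let $\alpha_1<\dots<\alpha_m$ in $(1/2,1]$ have gaps of at least $g$, where $g\le1$, and put $a_i(n)=n^{-\alpha_i}$. Apply Lemma~\ref{lem:energy} to $(a_i,a_i/2)$ with $r=1/2$, and to $(a_i/2,a_{i+1})$ with $r=0$. We have $\sum n^{-3/2}<\infty$ and $\sum n^{-1-g}\le2/g$. Telescoping as in Lemma~\ref{lem:sum} gives, for an absolute constant $K_1$,
\[
\sum_{i=1}^m\Av_N[\Delta^{\alpha_i}_n]\le\frac13+\frac{K_1m}{gW_N}.
\]
Let $E_{N,\epsilon}:=\{\alpha:\Av_N[\Delta^\alpha_n]\ge\epsilon\}$, and for large $N$ take $g=2K_1/(\epsilon W_N)$. If all $\alpha_i$ lie in $E_{N,\epsilon}$, then $m\epsilon\le1/3+m\epsilon/2$. Therefore $E_{N,\epsilon}$ is covered by at most $1/\epsilon$ intervals of length $4K_1/(\epsilon W_N)$.

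Let $N_k$ be the first $N$ with $W_N\ge2^k$. For $N_{k-1}\le N\le N_k$ we have $\Av_N[\Delta^\alpha_n]\le3\Av_{N_k}[\Delta^\alpha_n]$. So if $\Av_N[\Delta^\alpha_n]\not\to0$, then for some rational $\epsilon>0$ the exponent $\alpha$ lies in infinitely many of the sets $E_{N_k,\epsilon}$. Since $\sum_k2^{-ks}<\infty$ for every $s>0$, these exponents form a set of dimension zero.

This set depends on the path. By Fubini's theorem, $\mathcal E$ is a Borel set. If it had positive dimension, Frostman's lemma \cite[Theorem 8.8]{Mat} would give a probability measure $\varrho$ on $\mathcal E$ and $s,K>0$ such that $\varrho(I)\le K(\operatorname{diam}I)^s$ for all intervals $I$. Such a measure vanishes on sets of dimension zero. By Fubini's theorem again, $\Av_N[\Delta^\alpha_n]\to0$ a.s.\ for $\varrho$-almost every $\alpha$. This contradicts $\varrho(\mathcal E)=1$.
\end{proof}

Let $\bar\mu_n$ denote a point of $\D$ nearest to $\mu^a_n$. When $\D=\PS$, it is the local law itself.

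\begin{theorem}[The ODE method without ergodicity]\label{thm:conv}
Let $\{y_n\}$ be any $S$-valued process. There is a set $\mathcal E$ of Hausdorff dimension zero, depending only on the law of $\{y_n\}$, such that the following holds for every $\alpha\in(1/2,1]\setminus\mathcal E$.

Assume (A1) and (F), and consider any run driven by $\{y_n\}$ with $a(n)=n^{-\alpha}$. Almost surely there is a set of indices of logarithmic density one along which
\[
\|x_n\|\le R\qquad\text{and}\qquad d\big((x_n,\mu^a_n),\mathcal R\big)\to0 .
\]
If for each $\mu\in\D$ the frozen ODE has a globally attracting equilibrium $x^*(\mu)$, then $\|x_n-x^*(\bar\mu_n)\|\to0$ along the same set.
\end{theorem}
\begin{proof}
Take $\mathcal E$ from Lemma~\ref{lem:dim} and $w(n)=1/n$. Lemmas~\ref{lem:charge} and~\ref{lem:rec}, together with (\ref{eq:transfer}), give $\Av_N[\one\{\|x_n\|>R\}+\psi_n]\to0$ a.s. A non-negative sequence whose averages tend to zero tends to zero along a set of density one. This proves the first assertion.

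For the second, $x^*$ is bounded by Lemma~\ref{lem:contr}. Its graph is closed, since $x^*(\mu)$ is the only zero of $h(\cdot,\mu)$. So $x^*$ is uniformly continuous on $\D$, and $\mathcal R=\{(x^*(\mu),\mu):\mu\in\D\}$.
\end{proof}

Constant multiples of $n^{-\alpha}$ are covered as well, since the constant can be absorbed into $h$ and $M$. If the exponent is drawn at random, ordinary time averages converge in probability.

\begin{corollary}
Assume (A1) and (F). Let $x^\alpha$ be runs with $a(n)=n^{-\alpha}$, driven by the same process and jointly measurable in $\alpha$ and the sample point. Then, with $\psi^\alpha_n$ denoting $\psi_n$ for the run $x^\alpha$,
\[
\lim_{N\to\infty}\int_{1/2}^1\E\Big[\frac1N\sum_{n\le N}\psi^\alpha_n\Big]d\alpha=0 .
\]
\end{corollary}
\begin{proof}
Fix $\bar\alpha\in(1/2,1)$ and let $w(n)=n^{-\bar\alpha}$. Then $\frac1N\sum_{n\le N}\psi^\alpha_n\le\Av_N[\psi^\alpha_n]/(1-\bar\alpha)$. Put $\ell=(\bar\alpha-1/2)/m$. Apply Lemma~\ref{lem:sum} to the exponents $\alpha,\alpha+\ell,\dots,\alpha+(m-1)\ell$, and integrate over $\alpha\in(1/2,1/2+\ell]$. Since defects are bounded, the reverse Fatou lemma gives
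\[
\limsup_N\int_{1/2}^{\bar\alpha}\E\,\Av_N[\Delta^\alpha_n]\,d\alpha\le\ell/3 .
\]
As $m$ is arbitrary, the limit is zero. By Lemma~\ref{lem:rec}, (\ref{eq:transfer}) and bounded convergence, the same holds with $\psi^\alpha_n$ in place of $\Delta^\alpha_n$. Finally let $\bar\alpha\uparrow1$.
\end{proof}

\section{Applications}\label{sec:app}
We first treat controlled Markov noise and policy evaluation, and then supervised learning. The last application also supplies the counterexamples.

\subsection{Controlled Markov noise and $TD(0)$}
Let $X$ and $U$ be compact metric spaces. Let $y_n=(\xi_n,z_n)\in X\times U$ be adapted to a filtration $\{\mathcal F_n\}$, with $P(\xi_{n+1}\in\cdot\mid\mathcal F_n)=p(\cdot\mid\xi_n,z_n)$ for a weakly continuous kernel $p$. The controls $z_n$ may depend on time and on the whole history. Let $\D$ be the set of ergodic occupation measures, that is, of all $\mu$ such that
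\[
\mu(g_f)=0\ \text{ for all }f\in C(X),\qquad g_f(\xi,z):=f(\xi)-\int f(\xi')\,p(d\xi'\mid\xi,z).
\]
Each has the form $\mu_X(d\xi)\pi_\mu(dz\mid\xi)$, where $\mu_X$ is invariant under the stationary policy $\pi_\mu$. The next lemma is the standard martingale argument, as in \cite{B06}.

\begin{lemma}\label{lem:occ}
With this $\D$, (A3) holds for every non-increasing step-size sequence.
\end{lemma}
\begin{proof}
The series $\sum a(n)g_f(y_n)$ is the sum of $\sum a(n)(f(\xi_n)-f(\xi_{n+1}))$ and an $L^2$-bounded martingale, so it converges a.s. Let $\epsilon_n\to0$ be its tail from $n$ on. Then $v_n:=\mu^a_n(g_f)+\epsilon_n$ obeys $v_{n+1}=(1-a(n))v_n+a(n)\epsilon_n$, and hence $\mu^a_n(g_f)\to0$. Use a countable dense set of functions $f$ and the compactness of $\PS$.
\end{proof}

For continuous features $\phi:X\to\R^d$, a continuous reward $r$ and $\gamma\in[0,1)$, $TD(0)$ is the recursion
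\[
\theta_{n+1}=\theta_n+a(n)\big[r(\xi_n,z_n)+\gamma\phi(\xi_{n+1})^T\theta_n-\phi(\xi_n)^T\theta_n\big]\phi(\xi_n).
\]

\begin{corollary}
Suppose that $\int\phi\phi^Td\mu_X$ is positive definite for every $\mu\in\D$, and that the law of $\{y_n\}$ does not depend on $\alpha$. Let $\theta^*(\mu)$ be the TD fixed point of the policy $\pi_\mu$ under the weighting $\mu_X$. For $a(n)=n^{-\alpha}$, with $\alpha\in(1/2,1]$ outside a set of Hausdorff dimension zero, almost surely $\theta_n-\theta^*(\bar\mu_n)\to0$ along a set of logarithmic density one.
\end{corollary}
\begin{proof}
Conditioning on $\mathcal F_n$ splits the update into an affine map $h$ satisfying (A1) and a martingale difference satisfying (A2). Let $A_\mu$ be the linear part of $h(\cdot,\mu)$. As in \cite{TVR}, invariance and the Cauchy--Schwarz inequality give $\theta^TA_\mu\theta\le-(1-\gamma)\int(\phi^T\theta)^2d\mu_X$. So $A_\mu$ is Hurwitz, and Theorem~\ref{thm:conv} applies.
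\end{proof}

The theory of \cite{B06,RB} locates the iterates in an internally chain transitive set of a DI. Here, at almost all times, they are asymptotically the TD solution of an actual stationary policy, however the behavior changes.

\subsection{Kernels that depend on the iterates}\label{sec:dep}
Consider $x_{n+1}=x_n+a(n)[g(x_n,\xi_n,z_n)+M_{n+1}]$, where $g$ satisfies (A1) on $\R^d\times X\times U$ and $M$ is martingale noise as in Section~\ref{sec:ass}. The controls are arbitrary but open loop: the whole path $\{z_n\}$ is $\mathcal F_1$-measurable. Let $v(x):=x/(1+\|x\|)$, and suppose that
\[
P(\xi_{n+1}\in\cdot\mid\mathcal F_n)=q(\cdot\mid\xi_n,z_n,v(x_n)).
\]

\textbf{(B)} The kernel $q$ is weakly continuous on $X\times U\times\{\|v\|\le1\}$, and uniformly Lipschitz in $v$ in total variation. For some $\kappa<1$ and all arguments, $\|q(\cdot\mid\xi,z,v)-q(\cdot\mid\xi',z,v)\|_{TV}\le2\kappa$.

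Let $y_n:=(z_n,z_{n-1},\dots,z_1,z_1,\dots)\in S:=U^{\{0,1,\dots\}}$. For $y=(y^0,y^1,\dots)$, run the chain from any state with $v$ fixed and controls $y^k,\dots,y^1$, in this order. By (B), the resulting law is within $2\kappa^k$, in total variation, of a limit $\pi_{v,y}$. Define
\[
h(x,y):=\int g(x,\xi,y^0)\,\pi_{v(x),y}(d\xi).
\]

\begin{lemma}
Under (B), the recursion has the form (\ref{eq:sa}) with this $h$ and $\{y_n\}$, and it satisfies (A1) and (A2). For non-increasing step sizes, (A3) holds with the shift-invariant measures as $\D$.
\end{lemma}
\begin{proof}
The measure $\pi_{v,y}$ is weakly continuous in $(v,y)$, being a uniform limit of continuous maps. It is Lipschitz in $v$ in total variation, by summing a geometric series. Since $\|v(x)-v(x')\|\le2\|x-x'\|/(1+\|x\|)$ and $g$ grows linearly, $h$ is Lipschitz in $x$. Since $\|v(cx)-x/\|x\|\|=1/(1+c\|x\|)$, the maps $h(cx,y)/c$ converge uniformly on compacts to $\int g_\infty(x,\xi,y^0)\pi_{x/\|x\|,y}(d\xi)$, read as $0$ at $x=0$. This is (A1).

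Write $v_n=v(x_n)$. The additional normalized noise is
\[
\zeta_n:=[g(x_n,\xi_n,z_n)-h(x_n,y_n)]/s_n=\bar g(v_n,\xi_n,y_n).
\]
By (\ref{eq:o1}), $\bar g$ extends continuously to $\|v\|\le1$, and $\int\bar g(v,\xi,y)\pi_{v,y}(d\xi)=0$. Also $\E[\|v_{j+1}-v_j\|\mid\mathcal F_j]=O(a(j))$, uniformly. Fix $k$. Replace $v_j$ by $v_{n-k}$ for $n-k\le j\le n$, first in $\bar g$ and then in the kernels one at a time. This changes $\E[\zeta_n\mid\mathcal F_{n-k}]$ by $o(1)$ as $n\to\infty$, so
\[
\|\E[\zeta_n\mid\mathcal F_{n-k}]\|\le2\kappa^k\sup\|\bar g\|+o(1).
\]
The sequence $\zeta_n-\E[\zeta_n\mid\mathcal F_{n-k}]$ is a sum of $k$ bounded martingale difference sequences, whose series with weights $a(n)$ converge a.s. As $k$ is arbitrary and $\zeta_n$ is bounded, (A2) follows.

The shift maps $y_n$ to $y_{n-1}$, so (A3) follows as in Lemma~\ref{lem:occ}.
\end{proof}

Thus, if (F) holds for this $h$ and $\D$, Theorems~\ref{thm:stab}--\ref{thm:conv} apply. Each run has its own chain $\{\xi_n\}$, and only the controls are shared. The Borkar--Meyn test has to be checked only for stationary control processes.

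\subsection{Supervised learning with momentum}
Let the inputs and outcomes $y_n=(\phi_n,Z_n)$ lie in a compact set $S\subset\R^d\times\R$. They may be, for instance, weather records with seasons and trends. With $\beta>0$ and $\lambda\ge0$, train a linear forecaster by
\begin{equation}\label{eq:hb}
\begin{aligned}
\theta_{n+1}&=\theta_n+a(n)p_n,\\
p_{n+1}&=p_n+a(n)\big[-\beta p_n+(Z_n-\phi_n^T\theta_n)\phi_n-\lambda\theta_n\big].
\end{aligned}
\end{equation}
The frozen ODE is $\ddot\theta+\beta\dot\theta+H_\mu\theta=\int Z\phi\,d\mu$, where $H_\mu:=\lambda I+\int\phi\phi^Td\mu$. Suppose that $H_\mu$ is positive definite for all $\mu\in\PS$, as it is when $\lambda>0$. Diagonalizing $H_\mu$ shows that (F) holds with $\D=\PS$, for every $\beta>0$. Theorems~\ref{thm:stab}--\ref{thm:conv} therefore apply to every data sequence in $S$. In Theorem~\ref{thm:conv}, $\theta_n$ approaches the regularized least-squares solution for the local law of the data.

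\subsection{A note on sharpness}
The following examples use parametric resonance in (\ref{eq:hb}), the phenomenon studied in \cite{Ban}. In all of them $M\equiv0$, $\D=\PS$, and the runs start at the origin.

\begin{theorem}\label{thm:sharp}
For each $m\ge1$ there is an affine map $h_m$ on $\R^{2m}$, with $S$ finite, that satisfies (A1) and (F) and has the following properties.
\begin{enumerate}
\item[(i)] For any $m$ step-size sequences, some deterministic noise sequence makes all $m$ runs tend to infinity.
\item[(ii)] For $h_1$ there is a deterministic noise sequence such that, for a residual set of $\alpha\in(1/2,1)$, the run with $a(n)=n^{-\alpha}$ is unbounded on every set of logarithmic density one.
\item[(iii)] For $h_1$ there is a deterministic noise sequence such that the run with $a(n)=n^{-\alpha}$ is unbounded for every $\alpha\in(1/2,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
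Let $h_1$ be given by (\ref{eq:hb}) with $d=1$, $\lambda=0$, $x=(\theta,p)$, and the three data points $\mathsf a=(2,0)$, $\mathsf b=(1,0)$, $\mathsf c=(1,1)$. Then $H_\mu\in[1,4]$, so (F) holds for all $\beta>0$. Under the constant input $\mathsf c$, every run converges to $e:=(1,0)$. Once the steps are small, this convergence is exponential in the clock, by a quadratic Lyapunov function.

For $\beta=0$, the ODE with input $\mathsf a$ takes $e$ to $(0,-2)$ in time $\tau_1:=\pi/4$. The ODE with input $\mathsf b$ then reaches $(-2,0)$ in time $\pi/2$, crossing the axis $p=0$ transversally. So we can fix a small $\beta>0$ and $\tau_2$ near $\pi/2$ such that the composition $P$ of these two linear flows satisfies $Pe=-\rho e$ with $\rho>1$. Also $0<\det P<1$. Let $(c_1,c_2)$ be coordinates in an eigenbasis of $P$ whose first vector is $e$. Every matrix close enough to $P$ preserves the cone $|c_2|<|c_1|$, and on it multiplies $|c_1|$ by at least $(1+\rho)/2$.

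We claim that, for any step-size sequence, any finite input can be continued so that the run tends to infinity. Use $\mathsf c$ until a large index $n_0$ at which $x_{n_0}$ is in the cone. Afterwards use $\mathsf a$ when $t(n)-t(n_0)$ lies in $[0,\tau_1)$ modulo $\tau_1+\tau_2$, and $\mathsf b$ otherwise. If $n_0$ is large, the Euler products over all successive periods are close to $P$. The partial products within a period have bounded inverses. This proves the claim.

(i) Let $h_m$ consist of $m$ uncoupled copies of $h_1$, with $S=\{\mathsf a,\mathsf b,\mathsf c\}^m$. Apply the claim to the $i$-th copy and the $i$-th step-size sequence.

(ii) Let $\{\alpha_k\}$ list each rational in $(1/2,1)$ infinitely often, and let $w(n)=1/n$. By the claim, we can extend the input successively to indices $N_1<N_2<\cdots$ so that $\Av_{N_k}[\one\{\|x^\alpha_n\|>k\}]>1-1/k$ at $\alpha=\alpha_k$. By continuity this persists on an open neighborhood $O_k$ of $\alpha_k$. The set $\bigcap_j\bigcup_{k\ge j}O_k$ is a dense $G_\delta$ with the required property.

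(iii) For $k\ge3$ let $m_k:=3\cdot2^{k-1}$ and $\gamma_k:=\frac34+\frac14\sin\log\log k$. Use $\mathsf c$ for $n<8$ and on $[2^k,m_k)$. On $[m_k,2^{k+1})$, alternate $\lceil\tau_1m_k^{\gamma_k}\rceil$ copies of $\mathsf a$ with $\lceil\tau_2m_k^{\gamma_k}\rceil$ copies of $\mathsf b$.

Fix $\alpha\in(1/2,1)$. The sequence $\gamma_k$ crosses $\alpha$ infinitely often, with increments $o(1/k)$. So $m_k^{\gamma_k-\alpha}\to1$ along a subsequence. Suppose that the run is bounded. The lengths of the windows $[2^k,m_k)$ tend to infinity, so $x_{m_k}\to e$. For fixed $\ell$, along the subsequence, the first $\ell$ periods after $m_k$ take $O(m_k^\alpha)=o(m_k)$ steps. During them $a(n)\sim m_k^{-\alpha}$, so their Euler product tends to $P^\ell$. Hence $\sup_n\|x_n\|\ge\rho^\ell$ for every $\ell$, a contradiction.
\end{proof}

Part (i) shows that the constant in Theorem~\ref{thm:stab} must depend on $h$, and that no deterministic sequence can serve in Theorem~\ref{thm:rand}. It also shows that the noise cannot be allowed to depend on the choice of step size. By (ii), the set $\mathcal E$ of Theorem~\ref{thm:conv} can be uncountable, and by (iii) the exceptional times cannot be removed. Any sequence over a finite alphabet is read off a path of the shift, which is a Feller chain on a compact space. These examples therefore lie within the Markov framework of \cite{RB}, and they show that (F) is strictly weaker than the condition (S2) used there.

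\end{document}
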